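# A SHORT PROOF OF SHIFT-DIFFERENTIABILITY FOR SCALAR BALANCE LAWS WITH SWITCHED BOUNDARY DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a new proof of the theorem of Pfaff and Ulbrich on the shift-differentiability of entropy solutions with respect to piecewise $C^1$ initial and boundary data, their shock-generating switching points, and a control in the source. The equation is a scalar balance law on a half-line, with uniformly convex flux and a source that is affine in the state. The observed profile is assumed to have finitely many shocks, all nondegenerate, and no shock generation point. The last transition from outflow to inflow is assumed to be nondegenerate. We differentiate the primitive of the state by a convexity inequality along backward characteristics, and obtain the shock positions from the implicit function theorem. The theory of transport equations with discontinuous coefficients is not used, and the adjoint gradient formula is a by-product. Three details of the original statement are corrected, each with a counterexample.

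**Key words.** optimal control; scalar balance law; shift-differentiability; generalized characteristics; shock sensitivity

**AMS subject classifications.** 49K20; 35L65; 49J50

## 1. Introduction

We study the dependence on the control $u=(u_0,u_B,u_1)$ of the entropy solution of

$$
\begin{aligned}
y_t+f(y)_x&=g(t,x,y,u_1(t,x)) &&\text{on }(0,T)\times\Omega,\quad \Omega=(0,\infty),\\
y(0,\cdot)&=u_0 &&\text{on }\Omega,\\
y(\cdot,0+)&=u_B &&\text{in the sense of (2.1)},
\end{aligned}\tag{1.1}
$$

and of functionals

$$J(y)=\int_a^b\psi(y(\bar t,x),y_d(x))\,dx,\qquad \psi\in C^{1,1}_{\rm loc}(\mathbb R^2),\quad y_d\in BV([a,b]).\tag{1.2}$$

The data are piecewise $C^1$. Both the pieces and the switching points that generate shocks are varied.

Since shocks move with the control, $u\mapsto y(\bar t,\cdot)$ is in general not differentiable into $L^1$. Calculi that account for this motion were developed by Bressan and Marson [7], Bressan and Guerra [6], Bouchut and James [4], and Ulbrich [18, 19]. Pfaff and Ulbrich [15, Theorem 3.3] proved shift-differentiability for (1.1) under nondegeneracy conditions, for uniformly convex $f$ and for $g$ affine in $y$. Later work treats state constraints [17] and generalized Riemann problems for systems [5].

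The proof in [15] is the only one known to us. It distinguishes twelve classes of continuity points and builds on the local analysis of [18]. Shock positions are differentiated with an averaged adjoint equation. This requires existence and stability of reversible solutions [3, 18], a decomposition into time slabs, and the excision of rarefaction centers.

We work instead with the mass $M(t,x)=\int_x^\infty y(t,z)\,dz$. The flux across a moving point is smallest when the point moves with the characteristic speed. Hence the difference of two masses is bounded below along a characteristic of one solution, and above along a characteristic of the other. At a continuity point the two bounds agree to first order, so $M$ is differentiable in the control, whatever the shocks did at earlier times. The mass in a small interval around a shock then determines the position of that shock.

Our only inputs from the theory of conservation laws are well-posedness and Dafermos' results on characteristics in the interior. The flux gap condition of [15] is not needed, and of the sign condition on $g$ we keep only one consequence. The three corrections to the printed statement are explained in Example 3.6.

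Several ingredients have a history. Passing to the primitive goes back to Lax [13], and the use of convexity along characteristics to Dafermos [9]. The two-sided bound is an envelope argument in the manner of Danskin [10]. Its closest predecessor is the work of Esteve-Yagüe and Zuazua [11] on Gâteaux derivatives of Hamilton–Jacobi solutions with respect to the initial value. Constructing smooth branches by the implicit function theorem, and reading off a shock displacement from a change of mass, are ideas from [18, 15]. What we add is an envelope argument that covers the boundary, the switching times and a state-dependent source, and that replaces the adjoint analysis.

In §2 we recall the background. The results are stated in §3 and proved in §4.

## 2. The initial-boundary value problem

### 2.1. Entropy solutions

We write $[\varphi(x)]=\varphi(x-)-\varphi(x+)$. The spaces $C^1$ and $PC^1$ (piecewise $C^1$ with given breakpoints) carry the supremum norm of the function and its derivative. Throughout we assume:

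**(A1)** $f\in C^2(\mathbb R)$ and $\inf f''>0$.

**(A2)** $g\in C^1([0,T]\times\mathbb R\times\mathbb R\times\mathbb R^m)$ is affine in $y$, and $g\operatorname{sgn}y\le C(1+|y|)$ for bounded $u_1$.

**(A3)** The reference control satisfies $u_0\in PC^1(\Omega;x_1,\dots,x_{n_x})$, $u_B\in PC^1([0,T];t_1,\dots,t_{n_t})$, $f'(u_B)\ge\alpha>0$ and $u_1\in C([0,T];C^1(\mathbb R)^m)$.

Solutions are entropy solutions [12] with the boundary condition of [2]. For convex $f$ and $f'(u_B)>0$, this condition says that for almost every $t$

$$y(t,0+)=u_B(t),\qquad\text{or}\qquad f'(y(t,0+))<0\ \text{ and }\ f(y(t,0+))\ge f(u_B(t)).\tag{2.1}$$

**Proposition 2.1 (Well-posedness [2, 8, 12]).** *For bounded $u_0,u_B$ of locally bounded variation and $u_1$ as in* (A3), *there is a unique entropy solution $y\in L^\infty\cap C([0,T];L^1_{\rm loc})$, and $y(t,\cdot)\in BV(0,R)$ for all $t,R$. For uniformly bounded controls the solutions are uniformly bounded and have a common finite speed of propagation $L$, and*

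$$\|(\tilde y-y)(t,\cdot)\|_{L^1(0,R)}\le C_R\big(\|\tilde u_0-u_0\|_{L^1(0,R+LT)}+\|\tilde u_B-u_B\|_{L^1(0,T)}+\|\tilde u_1-u_1\|_\infty\big).$$

### 2.2. Characteristics

A point $(t,x)$ with $t,x>0$ is a *continuity point* if $y(t,x-)=y(t,x+)$. A *generalized characteristic* is a Lipschitz curve $\xi$ in $\Omega$ with $f'(y(t,\xi+))\le\dot\xi\le f'(y(t,\xi-))$ almost everywhere. The characteristic system is

$$\dot\zeta=f'(v),\qquad \dot v=g(t,\zeta,v,u_1(t,\zeta)).\tag{2.2}$$

We use a short name for genuine characteristics that have been traced back to the data.

**Definition 2.2 (Rays).** A *ray* is a solution of (2.2) on an interval $[\theta,t]$, $\theta<t$, such that $\zeta>0$ on $(\theta,t)$, $y(s,\zeta(s)\pm)=v(s)$ for almost every $s$, and $\theta=0$ or $\zeta(\theta)=0$. Its *foot* is $(\theta,\zeta(\theta))$, its *end value* is $v(t)$, and its *label* is
$$(\sigma,k)=(\zeta(\theta)-\theta,\ v(\theta)).$$

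**Proposition 2.3 (Dafermos [9]).** *Let $t,x>0$.*

(i) *We have $y(t,x-)\ge y(t,x+)$. Both numbers are end values of rays ending at $(t,x)$, and every other such end value lies between them.*

(ii) *Along a ray, $y(s,\zeta(s)\pm)=v(s)$ at every interior time $s$.*

(iii) *Exactly one generalized characteristic issues forward from $(t,x)$. From a continuity point, exactly one issues backward.*

These statements are local in the open quadrant. Propositions 2.1 and 2.3 are also the background assumed in [15, §2.2].

It follows that exactly one ray ends at a continuity point, and that rays do not cross. In particular, the labels of rays ending at $(t,x)$ increase strictly with $x$ in the lexicographic order.

## 3. Shift-differentiability

### 3.1. Definitions

Fix $0<a<b$ and $\bar t\in(0,T)$. Call $x_i$ *movable* if $[u_0(x_i)]>0$, and $t_j$ *movable* if $[u_B(t_j)]<0$. Sums over switching points run over the movable ones.

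Let $W$ be the space of all $w=(w_0,\eta,w_B,\tau,w_1)$, where $w_0,w_B,w_1$ lie in the function spaces of (A3), and $\eta,\tau$ have one real component for each movable point. Increments are written $\delta w=(\delta u_0,\delta x,\delta u_B,\delta t,\delta u_1)$. Put

$$x_i^w=x_i+\eta_i,\qquad t_j^w=t_j+\tau_j,\qquad \chi_{s,s'}=\mathbf 1_{(-\infty,s')}-\mathbf 1_{(-\infty,s)},$$

and let $y^w$ be the solution for the control

$$u_0^w=u_0+w_0+\sum_i h_i\,\chi_{x_i,x_i^w},\qquad u_B^w=u_B+w_B+\sum_j h_j^B\chi_{t_j,t_j^w},\qquad u_1^w=u_1+w_1.\tag{3.1}$$

We allow either of two conventions for the heights.

- *Frozen heights*, as printed in [15]: $h_i=[u_0(x_i)]$ and $h_j^B=[u_B(t_j)]$. Here $w$ is called *regular* unless $\tau_j=0\ne[w_B(t_j)]$ for some movable $t_j$.
- *Updated heights*: $h_i=[(u_0+w_0)(x_i)]$ and $h_j^B=[(u_B+w_B)(t_j)]$, so that the whole jump moves. Here every $w$ is called regular.

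In both cases $w=0$ is regular.

**Definition 3.1 (Shift-differentiability [18]).** The map $w\mapsto y^w(\bar t,\cdot)$ is *shift-differentiable* at $w$ if there are points $s_1,\dots,s_N\in[a,b]$ and a bounded linear map $D_sy^w:\delta w\mapsto(\delta y,\delta s)\in L^r(a,b)\times\mathbb R^N$, with $r>1$, such that

$$\Big\|y^{w+\delta w}(\bar t,\cdot)-y^w(\bar t,\cdot)-\delta y-\sum_l[y^w(\bar t,s_l)]\,\chi_{s_l,s_l+\delta s_l}\Big\|_{L^1(a,b)}=o(\|\delta w\|).$$

It is *continuously* shift-differentiable if moreover $D_sy^w$, $s_l$ and $y^w(\bar t,s_l\pm)$ depend continuously on $w$.

We merge the data into one function, $d^w(\sigma)=u_0^w(\sigma)$ for $\sigma>0$ and $d^w(\sigma)=u_B^w(-\sigma)$ for $\sigma<0$, and set

$$\Gamma^w=\{(\sigma,k):\ d^w(\sigma-)\le k\le d^w(\sigma+)\}.$$

The *breakpoints* are $0$, the $x_i$ and the $-t_j$. The set $\Gamma^0$ is covered by finitely many closed *arcs*:

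- the graphs of the $C^1$ pieces of $d^0$, with parameter $\lambda=\sigma$;
- the vertical segments over breakpoints with $[d^0(\sigma)]\le0$, with parameter $\lambda=k$.

Used as initial conditions in (2.2), the labels on an arc give a $C^1$ family $(\zeta,v)(t;\lambda)$.

Let $(\bar t,\bar x)$ be a continuity point of $y^0$. We call $\bar x$ a *fan edge* if the label of its ray is an end point of a vertical arc of positive length. We call it a *pseudo-shock* if this label lies over a breakpoint at which $d^0$ is continuous. It is a *shock generation point* if the forward characteristic from it contains no further continuity point. If it is not, then by Proposition 2.3 its ray extends beyond $\bar t$.

**Definition 3.2 (Nondegenerate shocks).** A discontinuity $\bar x$ of $y^0(\bar t,\cdot)$ is *nondegenerate* if exactly two rays end at $(\bar t,\bar x)$, and each has its label in the interior of an arc and satisfies $\zeta_\lambda(\bar t)>0$.

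**Definition 3.3 (Nondegenerate transition).** Let $O=\{t\in[0,\bar t]:f'(y^0(t,0+))<0\}$. If $O$ is empty, put $\theta^\Delta=0$ and require nothing. Otherwise put $\theta^\Delta=\sup O$ and $v^\Delta=y^0(\theta^\Delta,0+)$, and require

$$f'(v^\Delta)<0,\qquad f(v^\Delta)<f(u_B(\theta^\Delta+)).\tag{3.2}$$

If $\theta^\Delta>0$, require also:

(i) $\theta^\Delta$ is a movable point $t_j$, and there is a function $Y^\Delta(t,x,w)$, continuous near $(t_j,0,0)$, that equals $y^w(t,x)$ there for $t\le t_j^w$ and $x>0$;

(ii) the solution of (2.2) with $(\zeta,v)(\theta^\Delta)=(0,v^\Delta)$ has $\zeta>0$ on $[0,\theta^\Delta)$.

### 3.2. Main results

**Theorem 3.4 (Shift-differentiability).** *Let* (A1)–(A3) *hold. Suppose that $y^0(\bar t,\cdot)$ has no shock generation point in $[a,b]$, that its discontinuities in $[a,b]$ are nondegenerate shocks $a<\bar x_1<\dots<\bar x_N<b$, and that the transition is nondegenerate. Then there is $\rho>0$ such that the following holds on the set $B$ of regular $w$ with $\|w\|<\rho$.*

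(i) *The map $w\mapsto y^w(\bar t,\cdot)$ is shift-differentiable at every $w\in B$. The function $\delta y$ is piecewise continuous, with $\|\delta y\|_\infty\le C\|\delta w\|$. For $w=0$ it can jump only at shocks, fan edges and pseudo-shocks.*

(ii) *If $[a,b]$ contains no pseudo-shock, then $y^w(\bar t,\cdot)$ has exactly $N$ jumps in $[a,b]$, and the map is continuously shift-differentiable on $B$ for every $r<\infty$. This is the case if all $x_i,t_j$ are genuine discontinuities and $u_0(0+)\ne u_B(0+)$.*

(iii) *In general the conclusion of* (ii) *holds with one change: each pseudo-shock may turn into one further jump $s(w)$. The functional $[y^w(\bar t,s(w))]\,s'(w)$, taken to be zero when this jump is absent, is continuous on $B$.*

**Remark 3.5 (Comparison of hypotheses).** The hypotheses of [15, Theorem 3.3] imply ours. Shifts of continuous breakpoints, which are allowed there, have height zero and no effect.

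Definition 4.12 of [15] contains the second inequality in (3.2), and it requires (i) of Definition 3.3 on a whole strip. The first inequality in (3.2) follows because (2.1) keeps outflow speeds away from zero. Condition (ii) follows from the assumption $g\ge0$ made there, which makes $\zeta$ convex.

Definition 4.1 of [15] imposes our conditions on the two extreme rays and excludes shock interaction points. This excludes a third ray. Indeed, by Lemmas 4.2 and 4.3 below and $\zeta_\lambda(\bar t)>0$, the rays ending at the shock form a closed set in which the extreme ones are isolated. A third ray would therefore leave two gaps between consecutive rays. A forward characteristic started in a gap is trapped there and is not part of a ray ending at the shock, so it has no continuity points shortly before $\bar t$. Thus two shocks would meet at $(\bar t,\bar x)$.

**Example 3.6 (Corrections to the printed statement).** The conclusion of Theorem 3.4 differs from the wording in [15] in three respects, and each difference is necessary. Let $f(y)=y^2/2$ and $g=0$.

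(a) *With frozen heights, nonregular points must be excluded.* Take $u_0=1$, $u_B=1+\mathbf 1_{t>1}$, $\bar t=2$ and $[a,b]=[1,7/4]$. Perturb by $w_B=\kappa\mathbf 1_{t>1}$ and a shift $\tau$, both small. At time $2$ there is one shock $s$, from $2+\kappa$ to $1$, and
$$(1+\kappa)s=\int_0^2\big(f(u_B^w)-f(1)\big)\,dt.$$
At $\tau=0$ the right side has the one-sided $\tau$-derivatives $-\frac32-\kappa$ and $-\frac32$. So for $\kappa\ne0$ even $\int_a^by^w(\bar t,x)\,dx$ is not differentiable. With updated heights, $B$ is a full ball.

(b) *$\delta y$ may jump at a fan edge.* For $u_B=1$ and $u_0=2+\kappa$, the $\kappa$-derivative at $\kappa=0$ is $\mathbf 1_{x>2\bar t}$.

(c) *A compatible corner may change the number of shocks.* For $u_0=1$ and $u_B=1+\kappa$ there is a shock exactly when $\kappa>0$.

We also recover Corollary 3.5 and Theorem 3.6 of [15]. Put $\hat J(w)=J(y^w)$ and

$$\bar\psi^w(x)=\mathbf 1_{[a,b]}(x)\int_0^1\psi_y\big(y^w(\bar t,x+)+\lambda[y^w(\bar t,x)],\ y_d(x+)+\lambda[y_d(x)]\big)\,d\lambda .$$

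**Corollary 3.7 (Differentiability of the objective).** *In the setting of Theorem 3.4, let $y_d$ be continuous near $\bar x_1,\dots,\bar x_N$. Then $\hat J$ is Fréchet-differentiable at $0$. Suppose also that the pseudo-shocks in $[a,b]$, if any, lie in $(a,b)$ and that $y_d$ is continuous near them. Then, for small $\rho$, the derivative $\hat J'$ exists and is continuous on $B$.*

Let $D^-=\{(t,x):0\le t<\theta^\Delta,\ 0\le x\le\zeta(t)\}$, with $\zeta$ from Definition 3.3(ii). This set is empty if $\theta^\Delta=0$.

**Theorem 3.8 (Adjoint formula).** *In the setting of Theorem 3.4, let $y_d$ be continuous near $\bar x_1,\dots,\bar x_N$. There is a bounded, everywhere defined $p\in BV_{\rm loc}([0,\bar t]\times[0,\infty))$ with $p=0$ on $D^-$ and $p(\bar t,\cdot)=\bar\psi^0$ that solves $\dot p=-g_y\,p$ along every generalized characteristic of $y^0$ reaching time $\bar t$. This includes the lower end point of the characteristic, unless that is a rarefaction center. Moreover,*

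$$
\begin{aligned}
\hat J'(0)\delta w={}&\int_0^{\bar t}\!\!\int_\Omega p\,g_{u_1}(\cdot,y^0,u_1)\,\delta u_1\,dx\,dt+\int_\Omega p(0,\cdot)\,\delta u_0\,dx+\int_0^{\bar t}p(\cdot,0)f'(u_B)\,\delta u_B\,dt\\
&+\sum_ip(0,x_i)[u_0(x_i)]\,\delta x_i+\sum_{\theta^\Delta\le t_j<\bar t}p(t_j,0)\,[f(y^0(\cdot,0+))](t_j)\,\delta t_j .
\end{aligned}
$$

## 4. Proofs of the main results

We take $w$ so small that $f'(u_B^w)\ge\alpha/2$ and the jumps at $x_i^w,t_j^w$ keep their signs. By finite speed of propagation we may multiply $g$ and $u_0^w$ by a smooth cutoff in $x$ that equals one on a large interval. Thus $g$ and all $y^w$ vanish for $x\ge R$. We also normalize $f(0)=0$. Omitting $w$ where it is fixed, put

$$M(t,x)=\int_x^\infty y(t,z)\,dz,\qquad G(t,x)=\int_x^\infty g(t,z,y,u_1)\,dz,\qquad \beta(t)=f(y(t,0+)).$$

The function $M$ is Lipschitz and $G$ is continuous. By Proposition 2.1, both are Lipschitz in $w$ for the supremum norm. We have $M_x=-y$ and $M_t=f(y)+G$. Hence every Lipschitz curve $\gamma\ge0$ satisfies

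$$\frac d{ds}M(s,\gamma(s))=f(y)-\dot\gamma\,y+G(s,\gamma(s))\quad\text{a.e.},\qquad y=y(s,\gamma(s)+).\tag{4.1}$$

To see this, apply the chain rule along $\gamma+\varepsilon$, which is legitimate for almost every $\varepsilon>0$, integrate, and let $\varepsilon\to0$. Where $\gamma>0$, the same holds with the left trace. We combine (4.1) with the fact that

$$\kappa\mapsto f(\kappa)-f'(v)\kappa\quad\text{has its unique minimum at }\kappa=v.\tag{4.2}$$

### 4.1. Rays and the boundary

The first lemma is a transversality condition; compare [1, 9, 14].

**Lemma 4.1 (Feet of rays).** *Let a ray of $y^w$ start at $(\theta,z)$ with value $k$. Then $k\le y^w(\theta,z+)$. If $z>0$, then $k\ge u_0^w(z-)$. If $z=0$, then $k\ge u_B^w(\theta+)$. If $\theta>0$ and $\beta=f(u_B^w)$ a.e. just before $\theta$, then $k\le u_B^w(\theta-)$.*

*Proof.* Let $q$ be the foot and $q_\varepsilon=(\theta+\varepsilon,\zeta(\theta+\varepsilon))$. The function
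$$\ell(\omega)=\min_\kappa\{(f(\kappa)+G(q))\,\omega_1-\kappa\,\omega_2\},\qquad\omega_1>0,$$
is $C^1$, with gradient $(f(k)+G(q),-k)$ at $\bar\omega=(1,f'(k))$. Let $\omega$ be any direction pointing from $q$ into the closed quadrant, and let $\lambda>0$ be small. Integrating (4.1) along the ray and along a straight segment gives

$$M(q_\varepsilon)-M(q)=\varepsilon\ell(\bar\omega)+o(\varepsilon),\qquad M(q_\varepsilon)-M(q+\varepsilon\lambda\omega)\ge\varepsilon\ell(\bar\omega-\lambda\omega)+o(\varepsilon).$$

Subtract, divide by $\varepsilon\lambda$, and let first $\varepsilon$ and then $\lambda$ tend to zero:

$$\limsup_{\varepsilon\downarrow0}\frac{M(q+\varepsilon\omega)-M(q)}\varepsilon\le(f(k)+G(q))\,\omega_1-k\,\omega_2 .$$

The directions $(0,\pm1)$ give the first two claims. If $z=0$, then $f'(k)\ge0$, and $\beta\ge f(u_B^w)$ by (2.1). So the direction $(1,0)$ gives $f(u_B^w(\theta+))\le f(k)$, which is the third claim. The direction $(-1,0)$ gives the fourth. ∎

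**Lemma 4.2 (Limits of rays).** *Let $w_n\to w$, and let rays of $y^{w_n}$ have end points tending to $(t,x)$, $t>0$, and end values tending to $\kappa$. Suppose that $x>0$ or $f'(\kappa)<0$. Then these rays converge, together with their labels, to a ray of $y^w$ ending at $(t,x)$ with value $\kappa$.*

*Proof.* The solutions of (2.2) converge to the solution $(\zeta,v)$ through $(t,x,\kappa)$. Follow it backward to the first time $\theta<t$ at which $\theta=0$ or $\zeta(\theta)=0$. On compact subintervals of $(\theta,t)$ we pass to the limit in the integrated form of (4.1), and obtain
$$\frac d{ds}M(s,\zeta)=f(v)-f'(v)v+G(s,\zeta).$$
By (4.1) and (4.2), $y^w(s,\zeta\pm)=v$ almost everywhere, so $(\zeta,v)$ is a ray. If $\theta>0$, it crosses $x=0$ transversally by Lemma 4.1. In either case the feet converge, and so do the labels. ∎

If $\theta^\Delta=0$, put $\theta^\Delta_w=0$ and $\xi_w^\Delta\equiv0$. If $\theta^\Delta=t_j$, put $\theta_w^\Delta=t_j^w$. In this case let $s\le\theta_w^\Delta$ be close to $\theta^\Delta$. By Definition 3.3 and Lemma 4.2, the solution of (2.2) through $(s,0,Y^\Delta(s,0,w))$ is a ray of $y^w$ that is positive on $[0,s)$. We call it the *exit ray* at $s$; it depends continuously on $(s,w)$. Let $\xi_w^\Delta$ be the exit ray at $\theta_w^\Delta$, continued by zero for later times. In both cases set

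$$D_w=\{(t,x):0<t\le\bar t,\ x>\xi_w^\Delta(t)\}.$$

**Lemma 4.3 (Inflow persists).** *For small $w$ we have $\beta^w=f(u_B^w)$ a.e. on $(\theta_w^\Delta,\bar t)$. Every ray ending in $D_w$ starts at time $0$ or after time $\theta_w^\Delta$, and its label lies in $\Gamma^w$.*

*Proof.* Suppose the first claim fails. By (2.1) there are $w_n\to0$ and $s_n\in(\theta^\Delta_{w_n},\bar t)$ such that $\kappa_n=y^{w_n}(s_n,0+)$ satisfies
$$f'(\kappa_n)<0,\qquad f(\kappa_n)\ge f(u_B^{w_n}(s_n)).$$
Pass to limits $s_n\to s\ge\theta^\Delta$ and $\kappa_n\to\kappa$. Then $f(\kappa)>\min f$, so $f'(\kappa)<0$. Choose rays of $y^{w_n}$ ending at $(s_n,z_n)$, with $z_n\downarrow0$ and end values tending to $\kappa$.

If $s=0$, these rays have negative speed, so they start on $t=0$ at positive points tending to $0$. Lemma 4.1 gives $\kappa=u_0(0+)$. Thus $0\in O$ and $\kappa=v^\Delta$.

If $s>0$, they converge to a ray of $y^0$ ending at $(s,0)$. The rays of $y^0$ ending at $(s,x)$, $x>0$, lie to its right. Letting $x\to0$ and comparing slopes gives $f'(y^0(s,0+))\le f'(\kappa)<0$. Hence $s=\theta^\Delta$, and $\kappa=v^\Delta$ by the continuity of $Y^\Delta$.

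In both cases $f(v^\Delta)\ge f(u_B(\theta^\Delta+))$, contrary to (3.2).

A ray ending in $D_w$ cannot cross $\xi_w^\Delta$. If $\theta_w^\Delta>0$, it cannot start at $(\theta_w^\Delta,0)$ either. Lemma 4.1 would give $u_B^w(\theta_w^\Delta+)\le Y^\Delta(\theta_w^\Delta,0,w)$, although $f'$ is positive at the first value and negative at the second. The claim about labels now follows from Lemma 4.1. ∎

### 4.2. Differentiability of the mass

Fix a small regular $w^*$, and mark its objects with a star. Let $\mathcal C$ be the set of continuity points of $y^*$ in $D_*$, which has full measure in $D_*$. By (A2),
$$c(t,x)=g_y(t,x,\cdot,u_1^*(t,x))$$
does not depend on the state and is $C^1$ in $x$.

For $(t,x)\in\mathcal C$, let $\gamma:[0,t]\to[0,\infty)$ be the ray ending at $(t,x)$, continued below its foot by $\xi_*^\Delta$. This *path* depends continuously on $(t,x)\in\mathcal C$, by Lemma 4.2. Put

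$$Q(t,x)=\{(s,z):0\le s\le t,\ z\ge\gamma(s)\},\qquad E(s)=\exp\int_s^tc(r,\gamma(r))\,dr .$$

Let $\dot u_0,\dot u_B$ be the derivatives of (3.1) at $w^*$ in the directions $\delta u_0,\delta u_B$, with the shifts held fixed. For $w^*=0$ these are just $\delta u_0,\delta u_B$. To first order, the mass that $\delta w$ puts into the system is the measure

$$
\begin{aligned}
\nu={}&g_{u_1}(\cdot,y^*,u_1^*)\,\delta u_1\,dt\,dx+\Big(\dot u_0\,dx+\sum_ih_i^*\,\delta x_i\,\boldsymbol\delta_{x_i^*}\Big)\Big|_{t=0}\\
&+\Big(f'(u_B^*)\,\dot u_B\,dt+\sum_j[\beta^*(t_j^*)]\,\delta t_j\,\boldsymbol\delta_{t_j^*}\Big)\Big|_{x=0,\ \theta_*^\Delta\le t<\bar t},
\end{aligned}
$$

where $\boldsymbol\delta$ is a Dirac mass. On $\mathcal C$ define

$$(\Lambda\delta w)(t,x)=\int_{Q(t,x)}E\,d\nu,\qquad (K\varphi)(t,x)=\iint_{Q(t,x)}E\,c_x\,\varphi\,dz\,ds .$$

The operator $K$ is of Volterra type. By induction,

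$$\|K^n\varphi\|_\infty\le\frac{C^n}{(n-1)!}\,\|\varphi\|_{L^1(D_*\cap\{x<R\})},\qquad n\ge1.\tag{4.3}$$

So $I-K$ is invertible on the bounded measurable functions on $\mathcal C$. If $g$ does not depend on $y$, then $E=1$ and $K=0$.

**Lemma 4.4 (Envelope lemma).** *Let $\delta M=(I-K)^{-1}\Lambda\delta w$. For every $(t,x)\in\mathcal C$,*

$$M^{\tilde w}(t,x)-M^w(t,x)=\delta M(t,x)+o(\|\delta w\|)\qquad\text{as }w,\tilde w\to w^*,\quad \delta w=\tilde w-w.$$

*That is, $w\mapsto M^w(t,x)$ is strictly differentiable at $w^*$.*

*Proof.* Write $\varepsilon=\|\delta w\|$, mark the objects of $\tilde w$ with a tilde, and leave those of $w$ unmarked. Put $V=\tilde M-M$, so that $|V|\le C\varepsilon$. Define $S$ by
$$g(\cdot,\tilde y,\tilde u_1)-g(\cdot,y,u_1)=c\,(\tilde y-y)+S.$$
Integration by parts gives

$$\tilde G-G=cV+\int_x^\infty(c_xV+S)\,dz .$$

We construct a path $\gamma_w$. Follow a ray of $y$ from $(t,x)$ down to its starting time $\theta$. If $\theta>0$, continue along $x=0$ down to $\theta_-=\min(\theta_w^\Delta,\theta_{\tilde w}^\Delta)$, and then, if $\theta_->0$, along the exit ray of $y$ at $\theta_-$. By Lemmas 4.2 and 4.3, this path is well defined for $w,\tilde w$ near $w^*$. It tends uniformly to $\gamma$, and $\theta$ tends to the starting time $\theta^*$ of the ray of $y^*$.

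Apply (4.1) to both solutions along $\gamma_w$. On the rays, the difference of the flux terms is
$$f(\tilde y)-f(y)-f'(y)(\tilde y-y)\ge0.$$
On the boundary it is $\tilde\beta-\beta$. With the integrating factor $E_w(s)=\exp\int_s^tc(r,\gamma_w(r))\,dr$ we obtain

$$V(t,x)\ge E_w(0)\int_{\gamma_w(0)}^\infty(\tilde u_0-u_0)\,dz+\int_{\theta_-}^\theta E_w(\tilde\beta-\beta)\,ds+\int_0^t\!\!\int_{\gamma_w(s)}^\infty E_w(c_xV+S)\,dz\,ds,\tag{4.4}$$

where the middle term is absent if $\theta=0$.

Up to errors that are $o(\varepsilon)$ in $L^1$, we have

$$
\begin{aligned}
S&=g_{u_1}(\cdot,y^*,u_1^*)\,\delta u_1,\\
\tilde u_0-u_0&=\dot u_0+\sum_ih_i^*\,\chi_{x_i^w,x_i^{\tilde w}},\\
\tilde\beta-\beta&=f'(u_B^*)\,\dot u_B+\sum_{\theta_*^\Delta\le t_j^*<\theta^*}[\beta^*(t_j^*)]\,\chi_{t_j^w,t_j^{\tilde w}}\qquad\text{on }(\theta_-,\theta).
\end{aligned}\tag{4.5}
$$

The first line uses (A2), $\|\tilde y-y\|_{L^1}\le C\varepsilon$, and $\tilde y\to y^*$ in $L^1$. The second follows from (3.1).

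Outside the intervals between $t_j^w$ and $t_j^{\tilde w}$, the third line is Taylor's formula, by Lemma 4.3. Each of these intervals has length $O(\varepsilon)$. On it, the flux that switches later tends uniformly to $\beta^*(t_j^*-)$, and the other tends to $\beta^*(t_j^*+)$. At the transition this uses the continuity of $Y^\Delta$. This is also the one step that needs $w^*$ to be regular: any jump left behind at $t_j$ either tends to zero or stays away from $t_j^*$.

By Lemmas 4.1 and 4.3, $\gamma(0)$ is not a movable $x_i^*$, and $\theta^*$ is not a movable $t_j^*$. So each $\chi$-term in (4.5) is eventually supported entirely inside or entirely outside the range of integration in (4.4). The term at the transition lies inside, by the choice of $\theta_-$. The other terms in (4.5), and $c_xV$, are uniformly $O(\varepsilon)$. We may therefore replace $\gamma_w$ by $\gamma$, and the $\chi$-terms by Dirac masses, at a cost of $o(\varepsilon)$. This gives

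$$V(t,x)\ge(\Lambda\delta w)(t,x)+(KV)(t,x)-o(\varepsilon).$$

Exchanging $w$ and $\tilde w$ gives the opposite inequality.

Thus $Z=V-KV-\Lambda\delta w$ is $o(\varepsilon)$ at each point of $\mathcal C$. Since $|Z|\le C\varepsilon$, it is also $o(\varepsilon)$ in $L^1(D_*\cap\{x<R\})$, by dominated convergence. By (4.3),
$$V-\delta M=Z+\sum_{n\ge1}K^nZ$$
is $o(\varepsilon)$ at each point of $\mathcal C$. ∎

### 4.3. The profile at the observation time

**Lemma 4.5 (No focusing).** *Let $\bar x\in[a,b]$ be a continuity point of $y^0(\bar t,\cdot)$. Then $\zeta_\lambda(\bar t)>0$ at the label of its ray, for every arc that contains this label.*

*Proof.* The ray extends to a continuity point at some time $t'>\bar t$. The labels of the rays ending at nearby points $(t',x)$ lie in $\Gamma^0$ and approach its label from both sides. Since rays do not cross, $\zeta_\lambda\ge0$ on $(\theta,t')$ for every arc of positive length through the label.

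The pair $(\zeta_\lambda,v_\lambda)$ solves the linearization of (2.2). It is not the zero solution: at time $\theta$ we have $\zeta_\lambda=1$ on an initial graph, $\zeta_\lambda=f'(k)>0$ on a boundary graph, and $(\zeta_\lambda,v_\lambda)=(0,1)$ on a vertical arc. A zero of $\zeta_\lambda$ in $(\theta,t')$ would be a minimum, so $f''(v)v_\lambda=\dot\zeta_\lambda$ would vanish there too. This is impossible.

It remains to treat a vertical arc that is a single point. Compare $(\zeta_k,v_k)$ with the pair $(\zeta_\sigma,v_\sigma)$ of an adjacent graph. Their Wronskian $\zeta_\sigma v_k-\zeta_kv_\sigma$ is positive at $\theta$, hence at all times. So $\zeta_k/\zeta_\sigma$ increases strictly from $0$. ∎

**Lemma 4.6 (Local form).** *Each $\bar x\in[a,b]$ is interior to an interval $I=[x_-,x_+]\subset\Omega$ on which, for small $w$,*

$$y^w(\bar t,x)=Y_0(x,w)+\sum_{i=1}^n(Y_i-Y_{i-1})(x,w)\,\mathbf 1_{x>s_i(w)},\qquad 0\le n\le2.\tag{4.6}$$

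*The $Y_i$ are $C^1$, and the $s_i$ are continuous with $s_i(0)=\bar x$. At each $w$ one of the following holds:*

(a) *For all $i$, $Y_i=Y_{i-1}$ at $(s_i(w),w)$, and $s_i(w+\delta w)-s_i(w)=O(\|\delta w\|)$.*

(b) *For all controls near $w$, the $s_i$ coincide and the state jumps there.*

*At a shock,* (b) *holds for all small $w$. At a continuity point,* (a) *holds for $w=0$, and for all small $w$ unless $\bar x$ is a pseudo-shock.*

*Proof.* One or two rays of $y^0$ end at $(\bar t,\bar x)$. Their labels do not lie over movable points, so near these labels the arcs depend affinely on $w$. Extend the pieces of the data linearly beyond their end points, and extend $g,u_1^w$ constantly to $t<0$. Then $(\zeta,v)(\bar t;\lambda,w)$ is $C^1$ for each arc through these labels. We have $\zeta_\lambda>0$ by Lemma 4.5 or Definition 3.2. Solving $\zeta(\bar t;\lambda,w)=x$ for $\lambda$ and inserting the result into $v$ gives a $C^1$ *branch* $Y(x,w)$.

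Let $(x,w)$ be near $(\bar x,0)$. By Lemmas 4.2 and 4.3, every ray of $y^w$ ending at $(\bar t,x)$ has its label in $\Gamma^w$, close to one of the labels above. So its end value is given by one of the branches, and we only have to decide which.

*A continuity point whose label is interior to an arc.* There is one branch, and $n=0$.

*A fan edge.* Two arcs share an end point, whose characteristic arrives at a $C^1$ position $s_1(w)$. Since $\zeta_\lambda>0$, the first arc reaches only points $x\le s_1(w)$, and the second only points $x\ge s_1(w)$. This gives (a).

*A shock.* There are two arcs, with branches $Y_0>Y_1$. Labels increase with $x$, so the first is used to the left of some point $s_1(w)$ and the second to its right. Points $x\ne s_1(w)$ are continuity points, and by Lemma 4.2 they keep their arc under small changes of $w$. Hence $s_1$ is continuous, and (b) holds.

*A pseudo-shock over the breakpoint $\sigma$.* There are three arcs. Let $z_\pm(w)$ be the $C^1$ arrival positions for the labels $(\sigma,d^w(\sigma\pm))$. If $[d^w(\sigma)]\le0$, the argument for a fan edge gives $s_1=z_-$ and $s_2=z_+$, with no jump. If $[d^w(\sigma)]>0$, only the two graphs occur, and the argument for a shock gives a continuous interface $s_1=s_2\in[z_+,z_-]$. By Lemma 4.2, rays from both of the disjoint closed graphs end there, so it is a jump. Finally, $s_1,s_2$ always lie between $z_-$ and $z_+$, and $z_-=z_+$ when $[d^w(\sigma)]=0$. This gives continuity, and the bound in (a), at such $w$ as well. ∎

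*Proof of Theorem 3.4.* Take an interval $I$ from Lemma 4.6. For small $w$ its end points are continuity points in $D_w$. By Lemma 4.4,

$$m(w)=\int_Iy^w(\bar t,x)\,dx=M^w(\bar t,x_-)-M^w(\bar t,x_+)$$

is strictly differentiable at every $w\in B$.

In case (b), the jump position $s$ satisfies

$$\int_{x_-}^sY_0(x,w)\,dx+\int_s^{x_+}Y_n(x,w)\,dx=m(w).$$

The left side is $C^1$ in $(s,w)$, and its $s$-derivative is the nonzero jump. By the implicit function theorem, $s(w)$ is locally a $C^1$ function of $(m(w),w)$. So it is strictly differentiable at regular points.

Strict differentiability of a function $\Phi$ at $w^*$ says that $\Phi-\Phi'(w^*)$ has an arbitrarily small Lipschitz constant near $w^*$. Hence $m'$ is continuous on $B$, and so is $s'$ wherever (b) holds.

Let $w\in B$, $H_i=Y_i-Y_{i-1}$ and $\tilde s_i=s_i(w+\delta w)$. In both cases $\tilde s_i-s_i=O(\|\delta w\|)$. So the increment of the $i$th summand of (4.6) is

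$$\mathbf 1_{x>s_i}\,\partial_wH_i\,\delta w-H_i(s_i,w)\,\chi_{s_i,\tilde s_i}+o(\|\delta w\|)\qquad\text{in }L^1(I).$$

In case (a) the middle terms vanish. In case (b) they add up to $[y^w(\bar t,s)]\chi_{s,\tilde s}$, and we may replace $\tilde s$ by $s+s'(w)\delta w$. This is shift-differentiability on $I$, with

$$\delta y=\partial_wY_0\,\delta w+\sum_i\mathbf 1_{x>s_i(w)}\,\partial_wH_i\,\delta w .$$

This operator has piecewise continuous values and is bounded into $L^\infty$. It is continuous in $w$ as an operator into $L^r$ for $r<\infty$. The one-sided states at a jump are values of $Y_0$ and $Y_n$, so they are continuous too.

Integrating over $I$ gives

$$m'(w)\delta w=\int_I\delta y\,dx+[y^w(\bar t,s)]\,s'(w)\delta w,\tag{4.7}$$

where the last term is absent in case (a). This proves the continuity claimed in (iii). Finitely many intervals $I$ cover $[a,b]$, and the theorem follows. ∎

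### 4.4. The objective and the adjoint state

*Proof of Corollary 3.7.* The integrand of (1.2) has the form (4.6), with $\psi(Y_i,y_d)$ in place of $Y_i$. The expansion above still applies. In case (a) we use $|\psi(Y_i,y_d)-\psi(Y_{i-1},y_d)|\le C|H_i|$, and in case (b) the continuity of $y_d$. We obtain

$$\hat J'(w)\delta w=\int\bar\psi^w\,d\mu,\qquad \mu=\delta y\,dx+\sum_l[y^w(\bar t,s_l)]\,\delta s_l\,\boldsymbol\delta_{s_l}.\tag{4.8}$$

Continuity follows from Theorem 3.4(ii), (iii) and dominated convergence. ∎

*Proof of Theorem 3.8.* Let $w^*=0$. We solve $(I-K)\delta M=\Lambda\delta w$ by transporting $\nu$ forward, as in [16]. For $q=(s,z)\notin D^-$ and $t\ge s$ put

$$X(t;q)=\xi_0^\Delta(t)+\int_{\xi_0^\Delta(t)}^\infty\mathbf 1_{Q(t,x)}(q)\,dx,\qquad F(t;q)=\exp\int_s^tc(r,X(r;q))\,dr .$$

The set $Q(t,x)$ shrinks as $x$ grows. So it contains $q$ for $x<X(t;q)$, and does not for $x>X(t;q)$. Let $\varphi_q(t,x)=F(t;q)\mathbf 1_{Q(t,x)}(q)$, taken to be zero for $t<s$.

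Fix $(t,x)\in\mathcal C$ with path $\gamma$. Each point of $\gamma$ at a positive time either lies on $\xi_0^\Delta$, or belongs to $\mathcal C$ and has a restriction of $\gamma$ as its path. If $q\notin Q(t,x)$, it follows that $X(\cdot;q)\le\gamma$ on $(s,t]$, so $K\varphi_q(t,x)=0$. If $q\in Q(t,x)$, then $X(\cdot;q)\ge\gamma$ on $(s,t]$, and

$$K\varphi_q(t,x)=\int_s^tE\,F\,\big(c(r,X)-c(r,\gamma)\big)\,dr=\int_s^t(EF)'\,dr=F(t;q)-E(s).$$

In both cases $(I-K)\varphi_q(t,x)=E(s)\mathbf 1_{Q(t,x)}(q)$. The set $Q(t,x)\cap D^-$ is $\nu$-null. So integration in $q$ over the complement of $D^-$ gives $\delta M=\int\varphi_q\,d\nu(q)$.

Consequently $-\partial_x\delta M(\bar t,\cdot)$ is the image of $F(\bar t;\cdot)\nu$ under $X(\bar t;\cdot)$. By (4.7), applied to subintervals, this measure equals $\mu$ near $[a,b]$. Define

$$p(q)=\bar\psi^0(X(\bar t;q))\,F(\bar t;q)\quad\text{for }q\notin D^-,\qquad p=0\quad\text{on }D^- .$$

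Then (4.8) reads $\hat J'(0)\delta w=\int p\,d\nu$, which is the asserted formula.

Let $\xi$ be a generalized characteristic from $q$ to time $\bar t$. By forward uniqueness it stays in $D_0$ after time $s$, and rays ending at $(t,x)$ with $x\ne\xi(t)$ do not meet it in the open quadrant. If $q$ lies on the boundary of the quadrant, at most one of these rays starts at $q$, unless $q$ is a rarefaction center. Apart from that case, $X(t;q)=\xi(t)$. This gives the differential equation for $p$.

Finally, consider a line whose speed exceeds all characteristic speeds in absolute value. It meets the complement of $D^-$ in an interval, along which each $X(t;\cdot)$ is monotone. Since $\bar\psi^0\in BV$ and $c$ is bounded and Lipschitz in $x$, the variation of $p$ along such lines is uniformly bounded. Two independent directions of this kind give $p\in BV_{\rm loc}$. ∎

## 5. Conclusion

Under the nondegeneracy conditions of §3, shift-differentiability follows from two facts. The mass to the right of a continuity point is differentiable in the control, and the observed profile consists locally of at most three smooth branches. Shocks before the observation time never have to be located, and the adjoint state appears only at the end, through an explicit formula. As in [15], rarefaction centers are kept fixed and the source is affine in the state. We have not addressed either restriction.
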